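\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\full}{\mathrm{full}}

\begin{document}

\title{Interchange of Limits for Bike Sharing Systems with Smartphone Apps, Uniformly in the Choice Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bike sharing model of Tao and Pender, a fraction $p$ of the riders consult an app and select a station holding $n$ bikes with probability proportional to a non-decreasing weight $g(n)$. We prove that, with $N$ stations, the expected distance at time $t$ between the empirical process and its mean field equilibrium is at most $C(e^{-\kappa t}+N^{-1/2})$, with Gaussian tails in steady state. The constants depend on the largest capacity, on the share of stations with that capacity, and on upper and lower bounds for the demand and the fleet per station. They do not depend on $p$ or $g$. The bound therefore extends to vanishing weights and to riders who always go to a fullest station, where the drift is discontinuous and the equilibrium is defined as a limit. For positive $g$ we also prove global exponential stability and the interchange of limits for the diffusion limit, which Tao and Pender left open. The steady state remains asymptotically Gaussian when $g$ varies with $N$, provided that $g(n+1)/g(n)=o(N)$. This is sharp: for $p>0$ and $g(n)=e^{\theta_N n}$, the Gaussian approximation holds at all fleet sizes proportional to $N$ if and only if $\theta_N-\log N\to-\infty$.
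\end{abstract}

\section{Introduction}

A rider who reaches an empty station cannot start a trip, and a rider who reaches a full one cannot end it. Operators publish station inventories through smartphone apps partly in the hope that riders will even out the network themselves. To quantify this effect, Tao and Pender \cite{TP} introduced a network of finite capacity queues in which informed riders choose among the stations according to a choice function $g$. They give mean field and diffusion limits on finite time intervals. Their main steady state result \cite[Theorem 4.3]{TP} says that, for a fixed $g$, the stationary law of the empirical process converges to a Dirac mass at the mean field equilibrium. No rate is given. Exponential stability and the corresponding interchange of limits for the diffusion limit form the first open problem in their conclusion.

Under stationary demand, the experiments in \cite{TP} show the largest gains when $g$ is steep, for instance $g(n)=e^{\theta n}$ with $\theta$ large. This is also where a limit theorem for fixed $g$ says the least about a given network. With $20$ docks and $\theta=2$, the weights span a factor $e^{40}$, while a large city has about $10^3$ stations. The other examples in \cite{TP}, $g(n)=\min(n,c)$ and $g(n)=n^\alpha$, vanish at zero, and their drift is singular at the empty state. It is thus natural to ask whether the mean field approximation deteriorates as riders become more selective. We show that it does not, and we find the point at which the Gaussian approximation does.

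Mean field models of bike sharing were developed by Fricker and Gast \cite{FG}, Fricker, Gast and Mohamed \cite{FGM}, and Tao and Pender \cite{TP17}. For general population processes, Ying \cite{Ying} bounds the steady state mean square error by $O(1/N)$, Gast \cite{Gast} bounds the bias by $O(1/N)$, and Cohen and Huffman \cite{CH} obtain a weak error of that order uniformly in time. Heterogeneous populations are treated in \cite{Ying26a,Ying26b}. These theorems take stability as a hypothesis, and their constants involve derivatives of the drift, which here are unbounded as $g$ varies. In fact the $O(1/N)$ bias bound is false uniformly in $g$ (Proposition \ref{sharp}).

The closest models with steep rules come from load balancing. Tsitsiklis and Xu \cite{TX} prove a fluid limit and convergence of steady states for an open system in which a fraction $p$ of the service goes to a longest queue. For the supermarket model, Graham \cite{Graham} proves a central limit theorem in equilibrium with a fixed number of choices. Bhamidi, Budhiraja and Dewaskar \cite{BBD} let that number grow, and find a transition from linear to nonlinear diffusion limits on finite time intervals.

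Our approach starts from an exact identity. In tail coordinates, the drift of the deviation $x$ from equilibrium is $x(J+SQ)$, where $J$ is a Markov generator with bounded rates, $Q$ is a fixed generator, and $S$ is a non-negative random scalar. All unbounded rates are in $SQ$. Generators are non-expansive in $\ell^1$, which is the familiar contraction principle for monotone systems that conserve mass; see Como, Lovisari and Savla \cite{CLS}. We prove a strict contraction whose size depends neither on $g$ nor on the path of $S$. We control the noise in a second norm, supplied by the Kreiss matrix theorem \cite{Kreiss}, in which $SQ$ is dissipative however large it is. For the diffusion limit we use the generator form of Stein's method \cite{Barbour,BD}.

We do not rely on the steady state arguments of \cite{TP}. The gradient computation for the Lyapunov function proposed there treats the utilizations as functions of one coordinate at a time, although they depend on all coordinates. Moreover, existence of an equilibrium requires a condition when $g(0)=0$; see Section \ref{sec:eq}.

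\subsection{Main Contributions of Paper}

All results hold under the bounds \eqref{standing} on the capacities, demand and fleet size.
\begin{itemize}
\item We prove a non-asymptotic interchange of limits, with the optimal rate $N^{-1/2}$ and constants independent of $p$ and of the choice rule (Theorem \ref{main}).
\item We prove that the mean field limit is globally exponentially stable if $g(0)>0$, or if $g(1)>0$ and the fleet exceeds the load offered by informed riders (Theorem \ref{stable}). In these cases the limits can also be interchanged on the diffusion scale (Corollary \ref{inter}).
\item We prove a steady state central limit theorem for choice functions whose successive ratios are $o(N)$, and show that $o(N)$ cannot be replaced by $O(N)$ (Theorem \ref{clt} and Proposition \ref{sharp}).
\item Unequal capacities are allowed throughout, so the error bound and the central limit theorem carry over to the ratio process of \cite{TP}.
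\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} describes the model. Section \ref{sec:steady} treats the equilibrium, its stability and the main theorem. Section \ref{sec:diff} studies stationary fluctuations, and Section \ref{sec:ratio} the ratio process. Section \ref{sec:conc} lists some open questions. Two longer proofs are deferred to the Appendix (Section \ref{sec:app}).

\section{Stochastic Model}\label{sec:model}

\subsection{Bike Sharing Model with Customer Choice}

There are $N$ stations and $M=\gamma N$ bikes. A fraction $w_k$ of the stations have capacity $k$, where $1\le k\le K$. Each bike in use reaches a uniformly chosen station at rate $1$. It is docked if there is room, and otherwise stays in use. Riders arrive at total rate $\lambda N$. With probability $1-p$ a rider chooses a station uniformly. With probability $p$ the rider is informed, and chooses a station holding $n$ bikes with probability proportional to $g(n)$, where $g\ge0$ is non-decreasing. The rider takes a bike if the station has one, and otherwise leaves.

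It is convenient to close this family of rules under limits. A \emph{choice rule} is a vector $r\in[0,1]^K$. If the fullest stations currently hold $L$ bikes, the rule gives weight $\prod_{l=n+1}^{L}r_l$ to each station holding $n$ bikes. For each configuration, the resulting choice probabilities are continuous in $r$. A function $g$ corresponds to
\[
r_n=g(n-1)/g(n),\qquad\text{with } 0/0=1.
\]
Thus an informed rider chooses uniformly if $g$ vanishes at every station, a case that \cite{TP} leaves undefined. Positive functions $g$ correspond to $r\in(0,1]^K$. The \emph{greedy rule} $r=0$ sends every informed rider to a fullest station.

Throughout the paper we fix $K\ge1$ and $\delta\in(0,1)$ and assume
\begin{equation}\label{standing}
\delta\le\lambda\le1/\delta,\qquad \delta\le\gamma\le1/\delta,\qquad w_K\ge\delta .
\end{equation}
For equal capacities, $w_K=1$. Unless stated otherwise, $C,c,\kappa,\eta$ are positive constants that \emph{depend only on $K$ and $\delta$}. The values of $C$ and $c$ may change from line to line.

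\begin{table}[ht]
\caption{Notation}
\centering
\begin{tabular}{cl}
\hline
$N$, $\gamma$ & number of stations, bikes per station\\
$K$, $w_k$ & largest capacity, share of stations with capacity $k$\\
$\lambda_0=(1-p)\lambda$, $\lambda_1=p\lambda$ & uninformed and informed demand per station\\
$g$, $r$ & choice function, choice rule\\
$|\cdot|$, $\|\cdot\|_1$ & Euclidean and $\ell^1$ norms\\
$\|X\|_{L^\nu}$ & $(\E|X|^\nu)^{1/\nu}$\\
\hline
\end{tabular}
\end{table}

\subsection{Empirical Process and Mean Field Equation}

Let $Y^N_t(n,k)$ be the fraction of stations that have capacity $k$ and hold $n$ bikes. This is a finite Markov chain. The state in which all stations are empty is accessible from every state, so there is a unique stationary law. We write $Y^N_\infty$ for a variable with this law. Put
\[
y(n)=\sum_k y(n,k),\quad m(y)=\sum_n n\,y(n),\quad a(y)=\gamma-m(y),\quad G(y)=\sum_n g(n)y(n).
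\]
The chain lives in the compact convex set
\[
\cY=\Big\{y\ge0:\ \sum_{n=0}^k y(n,k)=w_k\text{ for all }k,\ \ m(y)\le\gamma\Big\}.
\]
Let $q_y(n,k)$ be the probability that an informed rider selects a station of type $(n,k)$, and let $q_y(n)=\sum_kq_y(n,k)$. If $G(y)>0$, then $q_y(n,k)=g(n)y(n,k)/G(y)$.

We use tail coordinates, with one extra coordinate $o$ for the bikes in use. Let
\[
E=\{o\}\cup\{(n,k):1\le n\le k\le K\},\qquad u_o(y)=a(y),\qquad u_{n,k}(y)=\sum_{l=n}^k y(l,k).
\]
For $y,y'\in\cY$, the row vector $u(y)-u(y')$ belongs to $V=\{x\in\mathbb{R}^E:\sum_ix_i=0\}$, and its norm is comparable to $|y-y'|$. For $i=(n,k)\in E$, let $v_i=\one_i-\one_o$. The process $u(Y^N_t)$ jumps by $\pm v_i/N$ at rate $N\beta^\pm_i(Y^N_t)$, where
\[
\beta_i^+(y)=a(y)\,y(n-1,k),\qquad \beta_i^-(y)=\lambda_0\,y(n,k)+\lambda_1q_y(n,k).
\]
The total jump rate is at most $(\gamma+\lambda)N$. The mean field equation is
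\begin{equation}\label{ode}
\frac{d}{dt}u(y_t)=F(y_t),\qquad F(y)=\sum_{i\ne o}\big(\beta_i^+(y)-\beta_i^-(y)\big)v_i .
\end{equation}

Let $y^{\full}=\sum_ky(k,k)$, so that $y^{\full}\le1-y(0)\le m(y)\le K(1-y(0))$. The drift of $m$ is
\begin{align}
\sum_{i\neq o}F_i(y)&=a(y)(1-y^{\full})-\lambda_0(1-y(0))-\lambda_1(1-q_y(0))\label{mass}\\
&\ge\gamma-\lambda_1-(1+\gamma+\lambda)\,m(y).\label{masslow}
\end{align}

\section{Steady State Analysis}\label{sec:steady}

\subsection{Equilibrium of the Mean Field Limit}\label{sec:eq}

An \emph{equilibrium} for $g$ is a point $\bar y\in\cY$ with $G(\bar y)>0$ and $F(\bar y)=0$. Bars will denote values at $\bar y$. If $g(0)=0$ and $\gamma\le p\lambda$, then \eqref{mass} is negative whenever $G(y)>0$, so no equilibrium exists. We call $g$ \emph{regular} if
\[
g(0)>0,\qquad\text{or}\qquad g(1)>0\ \text{ and }\ \gamma>p\lambda .
\]

\begin{proposition}\label{equil}
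Let $g$ be regular. A solution of \eqref{ode} started in $\cY\cap\{G>0\}$ stays there for all time. An equilibrium exists, and every equilibrium satisfies
\begin{equation}\label{eqbounds}
\bar m\ge\frac{\gamma-p\lambda}{1+\gamma+\lambda},\qquad
\bar a\ge\frac{\lambda\gamma}{K+\lambda},\qquad
\sum_{n<K}\bar y(n,K)\ge\frac{w_K\lambda}{\lambda+\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
Where $G$ is bounded away from zero, the outflow from each $y(n,k)$ is at most a constant times $y(n,k)$, and the drift of $m$ is at most $\gamma-m$. A sufficiently short Euler step therefore stays in $\cY$, and so does the solution while $G>0$. If $g(0)=0$, then $G>0$ is equivalent to $m>0$, and \eqref{masslow} keeps $m$ away from zero.

If $g(0)>0$, a short Euler step is a continuous map of $\cY$ into itself, and Brouwer's theorem gives an equilibrium. The first bound in \eqref{eqbounds} follows from \eqref{masslow}. If $g(0)=0$, that bound shows that every limit point of equilibria for $g+\varepsilon$, as $\varepsilon\downarrow0$, is an equilibrium for $g$.

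Since $g(0)\le\bar G$, we have $\bar q(0)\le\bar y(0)$, and \eqref{mass} gives
\[
\bar a(1-\bar y^{\full})\ge\lambda(1-\bar y(0)).
\]
The right side is at least $\lambda(\gamma-\bar a)/K$, which proves the second bound. It is also at least $\lambda\bar y^{\full}$, so $1-\bar y^{\full}\ge\lambda/(\lambda+\gamma)$. Finally, $\bar a\,\bar y(n-1,k)=d(n)\bar y(n,k)$, where $d(n)=\lambda_0+\lambda_1g(n)/\bar G$ is non-decreasing. Hence, for $w_k>0$,
\[
\frac{w_k}{\bar y(k,k)}=1+\frac{d(k)}{\bar a}+\frac{d(k)d(k-1)}{\bar a^2}+\dots+\frac{d(k)\cdots d(1)}{\bar a^k},
\]
which is non-decreasing in $k$. Thus $\bar y(K,K)/w_K\le\bar y^{\full}$, and the third bound follows.
\end{proof}

\subsection{Exponential Stability}

Fix a regular $g$ and an equilibrium $\bar y$. We define two Markov generators on $E$. A jump to $(0,k)$ or $(k+1,k)$ is read as a jump to $o$.
\begin{itemize}
\item Under $J(y)$, the state $(n,k)$ jumps to $(n+1,k)$ at rate $\frac12(a(y)+\bar a)$ and to $(n-1,k)$ at rate $\lambda_0$. The state $o$ jumps to $(n,k)$ at rate $\frac12(y+\bar y)(n-1,k)$.
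\item Under $Q$, the state $(n,k)$ jumps to $(n-1,k)$ at rate $g(n-1)$. At rate $g(n)-g(n-1)$ it \emph{restarts}, which means that it is replaced by a sample from $\bar q$. The state $o$ is absorbing.
\end{itemize}
The rates of $J(y)$ are bounded by $C$, and $Q$ does not depend on $y$. Put $S(y)=\lambda_1/G(y)$.

\begin{lemma}[Linear representation of the drift]\label{linear}
If $G(y)>0$ and $x=u(y)-u(\bar y)$, then
\[
F(y)=x\big(J(y)+S(y)Q\big).
\]
\end{lemma}

\begin{proof}
Set $x_{0,k}=x_{k+1,k}=0$, so that $(y-\bar y)(n,k)=x_{n,k}-x_{n+1,k}$ for $0\le n\le k$. For $n\ge1$,
\[
\beta^+_{n,k}(y)-\beta^+_{n,k}(\bar y)=\tfrac12(a(y)+\bar a)(x_{n-1,k}-x_{n,k})+\tfrac12(y+\bar y)(n-1,k)\,x_o .
\]
Subtracting $\lambda_0(x_{n,k}-x_{n+1,k})$ from this gives $(xJ(y))_{n,k}$. Next, summation by parts gives
\[
G(y)-\bar G=\sum_{(l,k')\in E}\big(g(l)-g(l-1)\big)x_{l,k'}.
\]
Since $g(n)\bar y(n,k)=\bar G\bar q(n,k)$, we obtain
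\begin{align*}
\lambda_1(q_y-\bar q)(n,k)&=S(y)\big[g(n)(x_{n,k}-x_{n+1,k})-(G(y)-\bar G)\,\bar q(n,k)\big]\\
&=-S(y)(xQ)_{n,k}.
\end{align*}
As $F(\bar y)=0$, the identity holds in every coordinate other than $o$. Both sides lie in $V$, so it holds at $o$ as well.
\end{proof}

The next lemma concerns an arbitrary path, which need not solve \eqref{ode}. We can therefore apply it to the sample paths of the network.

\begin{lemma}[Uniform contraction]\label{contract}
Let $(y_t)_{0\le t\le1}$ be a piecewise continuous path in $\cY$ with $\inf_tG(y_t)>0$. Let $P(s,t)$ be the transition matrices of the time dependent generator $J(y_t)+S(y_t)Q$. There is $\eta=\eta(K,\delta)\in(0,1)$ such that
\[
\|xP(0,1)\|_1\le(1-\eta)\|x\|_1\qquad\text{for all }x\in V.
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}[Global exponential stability]\label{stable}
If $g$ is regular, the equilibrium $\bar y$ is unique, and every solution of \eqref{ode} started in $\cY\cap\{G>0\}$ satisfies $|y_t-\bar y|\le Ce^{-\kappa t}|y_0-\bar y|$.
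\end{theorem}

\begin{proof}
By Lemma \ref{linear}, $u(y_t)-u(\bar y)=(u(y_0)-u(\bar y))P(0,t)$. Apply Lemma \ref{contract} on each unit interval, and recall that stochastic matrices do not increase the $\ell^1$ norm. Uniqueness follows by starting from a second equilibrium.
\end{proof}

\subsection{Interchange of Limits for the Empirical Process}

We use the following part of the Kreiss matrix theorem (\cite{Kreiss}; see also \cite[Section 2.3]{KL}). \emph{Let $\mathcal F$ be a family of complex $d\times d$ matrices with $\sup_{A\in\mathcal F}\sup_{t\ge0}\|e^{tA}\|<\infty$. Then there is a constant $C_{\mathcal F}$ such that each $A\in\mathcal F$ admits a Hermitian matrix $H$ with $C_{\mathcal F}^{-1}I\le H\le C_{\mathcal F}I$ and $HA+A^*H\le0$.}

Take for $\mathcal F$ the transposes of all Markov generators on $E$. This family depends only on $K$, and its exponentials have entries in $[0,1]$. Passing to the real part of $H$, we obtain a real symmetric matrix $H$, depending on $Q$, such that $|z|_H^2=zHz^\top$ satisfies
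\begin{equation}\label{kreiss}
C^{-1}|z|\le|z|_H\le C|z|,\qquad zQHz^\top\le0\qquad(z\in\mathbb{R}^E).
\end{equation}

We can now prove the main result.

\begin{theorem}[Uniform interchange of limits]\label{main}
There are $C,c,\kappa>0$, depending only on $K$ and $\delta$, with the following property. Consider any network satisfying \eqref{standing}, any $p\in[0,1]$ and any choice rule $r\in[0,1]^K$. The equilibria of the rules $r'\in(0,1]^K$ converge to a point $\bar y$ as $r'\to r$. If $r$ comes from a regular $g$, this point is its equilibrium. For every initial law, every $t\ge0$ and every $\nu\ge2$,
\begin{equation}\label{mainbound}
\|Y^N_t-\bar y\|_{L^\nu}\le Ce^{-\kappa t}\|Y^N_0-\bar y\|_{L^\nu}+C\sqrt{\nu/N}.
\end{equation}
In particular, for every $\varepsilon>0$,
\begin{equation}\label{tails}
\E|Y^N_\infty-\bar y|^2\le\frac CN,\qquad \PP\big(|Y^N_\infty-\bar y|\ge\varepsilon\big)\le Ce^{-cN\varepsilon^2}.
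\end{equation}
\end{theorem}

\begin{proof}
Since $\cY$ is bounded, it suffices to prove \eqref{mainbound} for $\nu\le N$. In the first three steps $g$ is positive and $\bar y$ is its equilibrium.

\emph{Step 1: separating the noise.} Put $x_t=u(Y^N_t)-u(\bar y)$ and $\cA_t=J(Y^N_t)+S(Y^N_t)Q$. Let $P(s,t)$ be the random transition matrices of $\cA_t$. Fix an integer $j\ge0$ and define
\[
z_t=x_t-x_jP(j,t),\qquad j\le t\le j+1 .
\]
This process is bounded and adapted, starts at $0$, and has the same jumps as $x_t$. By Lemma \ref{linear}, between jumps it satisfies $\dot z_t=z_t\cA_t-F(Y^N_t)$.

\emph{Step 2: bounding the noise.} Let $\Psi(z)=|z|_H^\nu$. The drift of $\Psi(z_t)$ is
\[
\nu|z_t|_H^{\nu-2}\,z_t\cA_tHz_t^\top+\sum_{i\ne o}\sum_{\pm}N\beta_i^\pm(Y^N_t)\Big[\Psi\Big(z_t\pm\frac{v_i}N\Big)-\Psi(z_t)\mp\frac{v_i}N\nabla\Psi(z_t)\Big].
\]
By \eqref{kreiss} and $S\ge0$, the contribution of $SQ$ to the first term is non-positive. That term is thus at most $C\nu\Psi(z_t)$.

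Put $\varepsilon=\sqrt{\nu/N}$ and note that $1/N\le\varepsilon/\nu$. The second derivative of $\Psi$ in a direction $v$ is at most $\nu^2|z|_H^{\nu-2}|v|_H^2$. By Taylor's formula, the double sum is at most
\begin{align*}
\frac{C\nu^2}{N}\Big(|z_t|_H+\frac CN\Big)^{\nu-2}
&\le C\nu\varepsilon^2\Big(1+\frac C\nu\Big)^{\nu}\max(|z_t|_H,\varepsilon)^{\nu-2}\\
&\le C\nu\big(\Psi(z_t)+\varepsilon^\nu\big).
\end{align*}
Gronwall's lemma gives $\E\Psi(z_t)\le e^{C\nu}\varepsilon^\nu$. Hence $\|z_t\|_{L^\nu}\le C\sqrt{\nu/N}$ on $[j,j+1]$.

\emph{Step 3: iterating.} Let $b_t=(\E\|x_t\|_1^\nu)^{1/\nu}$. Apply Lemma \ref{contract} to each sample path. Minkowski's inequality and Step 2 then give
\[
b_{j+1}\le(1-\eta)b_j+C\sqrt{\nu/N},\qquad b_t\le b_j+C\sqrt{\nu/N}\quad(j\le t\le j+1).
\]
Summing the geometric series proves \eqref{mainbound}.

\emph{Step 4: arbitrary rules.} Let $r'\to r$ along a sequence in $(0,1]^K$ whose equilibria converge, say to $\bar y$. The rates of the finite chain are continuous in the rule, and the constants do not depend on the rule. So \eqref{mainbound} holds for $r$ and $\bar y$. It also holds for the network with $\ell$ copies of every station and bike, which has the same $\gamma$ and $w$. Any two such limit points are therefore within $C(e^{-\kappa t}+(\ell N)^{-1/2})$ of each other for all $t$ and $\ell$, and so they coincide. By compactness, the equilibria converge as $r'\to r$. For regular $g$, the proof of Proposition \ref{equil} identifies the limit as the equilibrium.

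Finally, letting $t\to\infty$ gives $\|Y^N_\infty-\bar y\|_{L^\nu}\le C\sqrt{\nu/N}$. Markov's inequality with $\nu=N\varepsilon^2/(eC)^2$ gives the tail bound when this number is at least $2$. Otherwise the tail bound holds after increasing the prefactor.
\end{proof}

Suppose that $\gamma$ and $w$ converge as $N\to\infty$, and that $g$ is fixed and regular for the limiting parameters. By the first bound in \eqref{eqbounds}, every limit point of the equilibria is an equilibrium for those parameters. By uniqueness, the equilibria converge, and \eqref{tails} gives the conclusion of \cite[Theorem 4.3]{TP}.

Theorem \ref{main} also allows a third limit. For fixed $\gamma$ and $w$ and for $g(n)=e^{\theta n}$, we may let $N$, $t$ and $\theta$ tend to infinity at arbitrary relative speeds. Then $Y^N_t$ converges in probability to the point $\bar y$ of the greedy rule.

\section{Diffusion Limit in Steady State}\label{sec:diff}

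In this section $\lambda$ and $p$ are fixed. We consider a sequence of networks satisfying \eqref{standing}, with $N\to\infty$ and $\gamma=\gamma_N\to\gamma_\infty$. The shares $w$ and the rule $r$ may depend on $N$, and so may $\bar y$. Define
\[
Z^N=\sqrt N\big(u(Y^N_\infty)-u(\bar y)\big)\in V .
\]
By Theorem \ref{main}, these variables have uniformly sub-Gaussian tails.

\subsection{Central Limit Theorem}

For regular $g$, put
\[
\cA=J(\bar y)+\bar SQ,\qquad \Gamma(y)=\sum_{i\ne o}(\beta_i^++\beta_i^-)(y)\,v_i^\top v_i,\qquad
\Sigma=\int_0^\infty e^{t\cA^\top}\Gamma(\bar y)e^{t\cA}\,dt .
\]
The identity in Lemma \ref{linear} is algebraic and does not require $y\ge0$. It shows that $x\mapsto x\cA$ is the derivative of $F$ at $\bar y$ in tail coordinates. Lemma \ref{contract}, applied to a constant path, gives
\begin{equation}\label{hurwitz}
|xe^{t\cA}|\le Ce^{-\kappa t}|x|\qquad(x\in V).
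\end{equation}
In particular, $\|\Sigma\|\le C$. Let $W^N$ be a centered Gaussian vector with covariance $\Sigma$.

We assume that the rules come from functions $g=g_N$ with $g_N(1)>0$, and that
\begin{equation}\label{growth}
Nr_n\to\infty\quad\text{for }2\le n\le K,\quad\text{and also for } n=1 \text{ if }\gamma_\infty\le p\lambda .
\end{equation}
Then $g_N$ is regular for large $N$. The total weight $G$ can vanish only if $g_N(0)=0$ and all stations are empty. In that case $\gamma_\infty>p\lambda$, so by \eqref{eqbounds} the empty state stays at a positive distance from $\bar y$. For each $\rho$, therefore, $G(Y^N_\infty)>0$ on $\{|Z^N|\le\rho\}$ once $N$ is large.

\begin{lemma}[Concentration of the total weight]\label{weight}
Assume \eqref{growth} and $p>0$, and write $Y=Y^N_\infty$. Then $q_Y-\bar q\to0$ in probability, and for each $\rho<\infty$,
\[
\E\big[\,|\bar G/G(Y)-1|\,;\ |Z^N|\le\rho\,\big]\to0 .
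\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}[Steady state central limit theorem]\label{clt}
Assume $g_N(1)>0$ and \eqref{growth}. Then $\E h(Z^N)-\E h(W^N)\to0$ for every continuous function $h$ of polynomial growth on $V$.
\end{theorem}

\begin{proof}
By the uniform tail bounds, we may assume that $h$ is smooth and compactly supported. In this proof constants may also depend on $h$, and we drop the index $N$. Define
\[
B_yf(z)=zJ(y)\nabla f(z)+\frac12\sum_{i\ne o}(\beta_i^++\beta_i^-)(y)\,\partial_{v_i}^2f(z).
\]
Let $\varphi$ be supported in a fixed ball, with third derivatives bounded uniformly in $N$. Stationarity, Lemma \ref{linear} and Taylor's formula give
\begin{equation}\label{bar}
\E\big[B_Y\varphi(Z)+S(Y)\,ZQ\nabla\varphi(Z)\big]=O(N^{-1/2}).
\end{equation}

\emph{Step 1: the Stein equation.} Let $\Pi_t$ be the Ornstein--Uhlenbeck semigroup on $V$ with drift $z\cA$ and diffusion matrix $\Gamma(\bar y)$. Its invariant law is that of $W$. By \eqref{hurwitz}, the integral $f=-\int_0^\infty(\Pi_th-\E h(W))\,dt$ converges, and the derivatives of $f$ of orders one to three are bounded by $C$. It solves
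\begin{equation}\label{stein}
B_{\bar y}f(z)+\bar S\,zQ\nabla f(z)=h(z)-\E h(W).
\end{equation}
Subtract a constant so that $|f(z)|\le C|z|$. Although the entries of $\bar SQ$ need not stay bounded, \eqref{stein} shows that
\begin{equation}\label{stiff}
|\bar S\,zQ\nabla f(z)|\le C(1+|z|).
\end{equation}

\emph{Step 2: a cutoff.} Take a smooth non-increasing function $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $\rho\ge1$, let $\chi(z)=\chi_0(|z|_H^2/\rho^2)$. By \eqref{kreiss}, $zQ\nabla\chi(z)\ge0$. Also $|B_y\chi(z)|\le C\one\{|z|_H\ge\rho\}$. Hence \eqref{bar} with $\varphi=\chi$ gives
\begin{equation}\label{cutoff}
\E\big|S(Y)\,ZQ\nabla\chi(Z)\big|\le C\rho^{-2}+o(1).
\end{equation}

\emph{Step 3: comparing generators.} Apply \eqref{bar} to $\varphi=f\chi$. We have
\[
|B_y(f\chi)(z)-\chi(z) B_yf(z)|\le C(1+|z|)\one\{|z|_H\ge\rho\},
\]
and $|f|\le C\rho$ on the support of $\chi$. Together with \eqref{cutoff}, this yields
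\[
\big|\E\big[\chi(Z)\big(B_Yf(Z)+S(Y)\,ZQ\nabla f(Z)\big)\big]\big|\le C/\rho+o(1).
\]
We may replace $B_Y$ by $B_{\bar y}$ at a cost $o(1)$. Indeed, their coefficients are bounded, $Y-\bar y\to0$ in probability, and $\lambda_1(q_Y-\bar q)\to0$ in probability. We may also replace $S(Y)$ by $\bar S$ at a cost $o(1)$. For $p=0$ both vanish, and for $p>0$ this follows from $S(Y)/\bar S=\bar G/G(Y)$, \eqref{stiff} and Lemma \ref{weight}. By \eqref{stein} and $\E[1-\chi(Z)]\le C\rho^{-2}$,
\[
\limsup_{N\to\infty}|\E h(Z)-\E h(W)|\le C/\rho .
\]
Now let $\rho\to\infty$.
\end{proof}

In tail coordinates, the transient diffusion limit of \cite[Theorem 2.4]{TP} is the $V$-valued solution of
\[
dD_t=D_tF'(y_t)\,dt+d\mathcal M_t .
\]
Here $y_t$ solves \eqref{ode}, and $\mathcal M$ is a centered Gaussian martingale with covariance rate $\Gamma(y_t)$. The next result answers the first open question of \cite{TP}.

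\begin{corollary}[Interchange of limits for the diffusion limit]\label{inter}
Suppose that $(\gamma,w)=(\gamma_\infty,w_\infty)+o(N^{-1/2})$. Let $g$ be fixed and regular for the limiting parameters, and let $\bar y_*$ and $\Sigma_*$ be the corresponding equilibrium and covariance. Then $\sqrt N(u(Y^N_\infty)-u(\bar y_*))$ converges in law to $\mathcal N(0,\Sigma_*)$. So does $D_t$ as $t\to\infty$, for every $D_0$ and every $y_0$ with $G(y_0)>0$.
\end{corollary}

\begin{proof}
We saw after Theorem \ref{main} that $\bar y\to\bar y_*$. Near $\bar y_*$, the drift is smooth in $(u,\gamma,w)$, and its derivative on $V$ is invertible by \eqref{hurwitz}. The implicit function theorem gives $\bar y-\bar y_*=o(N^{-1/2})$, and $\Sigma\to\Sigma_*$ by dominated convergence. Theorem \ref{clt} now proves the first claim.

For the second, work with the limiting parameters. Theorem \ref{stable} gives $F'(y_t)\to\cA$ and $\Gamma(y_t)\to\Gamma(\bar y_*)$ exponentially fast. By \eqref{hurwitz} and Gronwall's lemma, the propagator $\Theta(s,t)$ of $\dot x=xF'(y_t)$ on $V$ is $O(e^{-\kappa(t-s)})$, and $\Theta(t-s,t)\to e^{s\cA}$ for each $s$. Thus $D_0\Theta(0,t)\to0$. The remainder $D_t-D_0\Theta(0,t)$ is a centered Gaussian vector with covariance
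\[
\int_0^t\Theta(t-s,t)^\top\Gamma(y_{t-s})\Theta(t-s,t)\,ds\ \longrightarrow\ \Sigma_*. \qedhere
\]
\end{proof}

\subsection{Sharpness}

\begin{proposition}\label{sharp}
Let $p>0$ and $M=\lfloor p\lambda N\rfloor$.
\begin{enumerate}
\item If $Nr_1$ is bounded, no subsequence of $Z^N$ converges to a Gaussian law, degenerate or not.
\item If $r_1=0$, then $\bar m=0$ and $\liminf_N\sqrt N\,\E\,m(Y^N_\infty)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For positive $g$, \eqref{mass} and $\gamma\le\lambda_1$ give $\bar m\le\lambda_1\bar q(0)$. Moreover, $\bar q(0)\le r_1/(1-\bar y(0))\le Kr_1/\bar m$. Thus $\bar m^2\le\lambda Kr_1$, and this extends to all rules by taking limits. In both cases, therefore, $\sqrt N\bar m$ is bounded. It follows that
\[
X^N=\sqrt N\,m(Y^N_\infty)=\sqrt N\bar m-Z^N_o\ \ge\ 0
\]
has uniformly sub-Gaussian tails.

We claim that no subsequence of $X^N$ converges in probability to a constant $x_*$. Let $\beta^\pm=\sum_i\beta_i^\pm(Y^N_\infty)$ and $\tau>0$. By stationarity and \eqref{masslow},
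\begin{align*}
0&=N\,\E\Big[e^{\tau X^N}\big(\beta^+(e^{\tau/\sqrt N}-1)+\beta^-(e^{-\tau/\sqrt N}-1)\big)\Big]\\
&\ge\E\Big[e^{\tau X^N}\big(\tau\sqrt N(\beta^+-\beta^-)+\tfrac12\tau^2\beta^+\big)\Big]\\
&\ge\E\Big[e^{\tau X^N}\big(-\tau N^{-1/2}-C\tau X^N+\tfrac12\tau^2\beta^+\big)\Big].
\end{align*}
Since $m(Y^N_\infty)\to0$, we have $\beta^+\to p\lambda$ in probability. If $X^N\to x_*$, uniform integrability would give $\tau p\lambda/2\le Cx_*$ for every $\tau>0$, which is impossible.

A real Gaussian variable that is bounded below is constant, so the claim proves the first assertion. The case $x_*=0$ proves the second.
\end{proof}

The second assertion applies to $g(n)=\min(n,c)$, to $g(n)=n^\alpha$ with $\alpha>0$, and to the greedy rule. It shows that, for every $K$, the rate $N^{-1/2}$ in Theorem \ref{main} cannot be improved, even for the bias $\E Y^N_\infty-\bar y$. By continuity in $r$ at fixed $N$, the same holds for the supremum over positive $g$.

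For $g(n)=e^{\theta_Nn}$ with $\theta_N\ge0$, we have $r_n=e^{-\theta_N}$. Suppose $p>0$. If $\theta_N-\log N\to-\infty$, Theorem \ref{clt} applies for every $\gamma_\infty\in(0,\infty)$. Otherwise $Nr_1$ is bounded along a subsequence. Since $\Sigma$ is bounded, Proposition \ref{sharp} then shows that the Gaussian approximation fails for $M=\lfloor p\lambda N\rfloor$.

\section{Ratio Process}\label{sec:ratio}

The ratio process of \cite{TP} groups the stations by their share of occupied docks. It is $R^N_t=\mathcal R(Y^N_t)$, where
\[
\mathcal R(y)(j)=\sum_{n,k}y(n,k)\,\one\{\lfloor nK/k\rfloor=j\},\qquad 0\le j\le K.
\]
Stations of different capacities interact through $a(y)$ and $G(y)$, so they cannot be analyzed as separate networks. The preceding results already treat them jointly.

\begin{corollary}
Under \eqref{standing}, for every $p$, every choice rule, every initial law, $t\in[0,\infty]$ and $\nu\ge2$,
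\[
\|R^N_t-\mathcal R(\bar y)\|_{L^\nu}\le C\big(e^{-\kappa t}+\sqrt{\nu/N}\big).
\]
Moreover, $\sqrt N(R^N_\infty-\mathcal R(\bar y))=\mathcal LZ^N$ for a linear map $\mathcal L$ that depends only on $K$. Under the assumptions of Theorem \ref{clt}, this vector is approximated by the Gaussian vector $\mathcal LW^N$ in the sense of that theorem.
\end{corollary}

\begin{proof}
The map $\mathcal R$ is linear, and $y-\bar y$ is obtained from $u(y)-u(\bar y)$ by taking differences. Apply Theorems \ref{main} and \ref{clt}.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under \eqref{standing}, the mean field equilibrium describes the steady state to within $O(N^{-1/2})$, however strongly riders react to the app. The Gaussian correction is more fragile. For exponential choice functions it can fail once the sensitivity reaches $\log N$. Several questions remain open.
\begin{enumerate}
\item Our constants are not explicit, and the proof does not give a useful dependence on $K$. Can they be taken polynomial in $K$?
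\item Theorem \ref{main} compares the network with its equilibrium. A comparison with the transient mean field trajectory, uniform in $g$ and at the same rate, would be useful for periodic demand. There $Q$, and hence $H$, would vary with time.
\item The reward program proposed in \cite{TP} introduces further choice functions. Our method would require a single quadratic form that is dissipative for several generators at once.
\end{enumerate}

\section{Appendix}\label{sec:app}

The proof of Lemma \ref{contract} uses the following fact about $Q$ alone. For $i=(n,k)$, write $g_i=g(n)$.

\begin{lemma}[Coupling through restarts]\label{restart}
There is $\eta_0=\eta_0(K)>0$ with the following property. If $i,i'\ne o$ satisfy $g_i,g_{i'}\ge2g(0)$, and if $\sigma\min(g_i,g_{i'})\ge1$, then
\[
\sum_{j\in E}\min\big(e^{\sigma Q}(i,j),e^{\sigma Q}(i',j)\big)\ge\eta_0 .
\]
\end{lemma}

\begin{proof}
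Let $\tau_i$ be the first restart time of the $Q$-chain started at $i=(n,k)$. Let $l_0$ be the smallest level with $g(l_0)>g_i/2$. Then $1\le l_0\le n$ and $g(n)-g(l_0-1)\ge g_i/2$. So some level $l\in[l_0,n]$ has restart rate at least $g_i/(2K)$.

Consider the paths that step down from $n$ to $l$ and then restart. Each downward step has rate at least $g_i/2$, and the total event rate along the way is at most $g_i$. The density of $g_i\tau_i$ at $s\in[0,1]$ is therefore at least
\[
\frac{e^{-s}(s/2)^{n-l}}{2K\,(n-l)!}\ge c_0s^K,
\]
with $c_0=c_0(K)\in(0,1)$. The same bound holds for $i'$.

By symmetry and a rescaling of time, assume $1=g_i\le g_{i'}$. Let $\pi_s$ be the law of the chain at time $s$ after a restart, and put
\[
\psi_s=\int_0^s\pi_{s-t}\,\PP(\tau_{i'}\in dt)\ \le\ e^{sQ}(i',\cdot).
\]
For $s\le1$, the mass of $\psi_s$ is $\PP(\tau_{i'}\le s)\ge c_0s^{K+1}/(K+1)$. Hence some state $j$ has $\int_0^1\psi_s(j)\,ds\ge3c_1$, with $c_1=c_1(K)>0$. The closed set $\{s\in[0,1]:\psi_s(j)\ge c_1\}$ has measure at least $2c_1$. Let $s_*$ be its largest element. Then $e^{s_*Q}(i',j)\ge c_1$, and
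\[
\int_0^{s_*-c_1}\pi_s(j)\,ds\ge\int_0^{s_*-c_1}\psi_s(j)\,ds\ge c_1^2 .
\]
Consequently,
\[
e^{s_*Q}(i,j)\ge\int_{c_1}^{s_*}c_0t^K\pi_{s_*-t}(j)\,dt\ge c_0c_1^{K+2}.
\]
This proves the bound at time $s_*\le1\le\sigma$, with $\eta_0=c_0c_1^{K+2}$. It persists at time $\sigma$, because total variation distance does not increase under a Markov semigroup.
\end{proof}

\begin{proof}[Proof of Lemma \ref{contract}]
For $\varphi\in[0,1]^E$, put $\varphi_t=P(t,1)\varphi$. We shall show that
\begin{equation}\label{goal}
\min\varphi_0\ge\eta\qquad\text{or}\qquad\max\varphi_0\le1-\eta .
\end{equation}
This suffices, because for $x\in V$,
\[
\|xP(0,1)\|_1=2\max_\varphi x\varphi_0\le\|x\|_1\max_\varphi(\max\varphi_0-\min\varphi_0).
\]

\emph{Step 1: fast states.} Let $\sigma(t)=\int_t^1S(y_s)\,ds$. Since $G\ge g(0)$, we have $g(0)\sigma(t)\le\lambda$. Call $i\ne o$ \emph{fast at time $t$} if $g_i\sigma(t)>1+2\lambda$. Any two fast states satisfy the assumptions of Lemma \ref{restart} with $\sigma=\sigma(t)$.

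The fast levels form an upper subset of $\{1,\dots,K\}$ that decreases with $t$. This subset is therefore constant on some interval $I=(t_0,t_1)\subset[0,1]$ of length $|I|\ge1/(K+1)$. Let $\mathcal T$ be the set of states that are fast on $I$, or $\mathcal T=\{o\}$ if there are none. Put
\[
A(t)=\min_{i\in\mathcal T}\varphi_t(i),\qquad \tilde A(t)=\min_{i\in\mathcal T}\big(1-\varphi_t(i)\big).
\]
With $\Lambda=1+2/\delta$, the matrix $J(y)+\Lambda\,\mathrm{Id}$ has non-negative entries. Duhamel's formula gives $P(t,1)\ge e^{-\Lambda}e^{\sigma(t)Q}$ entrywise. By Lemma \ref{restart},
\[
A(t)+\tilde A(t)\ge\eta_1:=e^{-\Lambda}\eta_0\qquad(t\in I).
\]
This inequality also holds when $\mathcal T=\{o\}$, since the sum is then $1$. After replacing $\varphi$ by $1-\varphi$ if necessary, the set $\Omega=\{t\in I:A(t)\ge\eta_1/2\}$ has measure at least $|I|/2$.

\emph{Step 2: the other states.} By \eqref{eqbounds}, some $n_*\in\{1,\dots,K\}$ has $\bar y(n_*-1,K)\ge c$. Give each state a successor by
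\[
(n,k)^+=(n+1,k)\ \text{ for }n<k,\qquad (k,k)^+=o,\qquad o^+=(n_*,K).
\]
By \eqref{eqbounds} again, $J(y)(i,i^+)\ge c$ for all $i$ and $y$. From any state, the sequence of successors enters $\mathcal T$ within $2K$ steps, because $\mathcal T$ contains $(K,K)$ or $o$.

If $i\notin\mathcal T$ and $t\in I$, the exit rate from $i$ has integral at most $\Lambda+1+2\lambda$ over $[t,1]$. Conditioning on the first jump gives
\[
\varphi_t(i)\ge c\int_t^{t_1}\varphi_s(i^+)\,ds .
\]
Iterating until $\mathcal T$ is reached, we obtain
\begin{equation}\label{climb}
\varphi_t(i)\ge c\int_t^{t_1}(s-t)^{2K}A(s)\,ds\qquad(i\notin\mathcal T,\ t\in I).
\end{equation}

\emph{Step 3: conclusion.} Choose $t\in\Omega$ such that $\Omega\cap(t,t_1)$ has measure at least $|I|/4$. On $\mathcal T$ we have $\varphi_t\ge\eta_1/2$. Off $\mathcal T$, \eqref{climb} gives $\varphi_t\ge c\,\eta_1\int_0^{|I|/4}s^{2K}ds$. Thus $\min\varphi_t\ge\eta$ for some $\eta=\eta(K,\delta)>0$. Since $\varphi_0=P(0,t)\varphi_t$, this proves \eqref{goal}.
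\end{proof}

\begin{proof}[Proof of Lemma \ref{weight}]
It suffices to prove the claims along a further subsequence of any given subsequence. We may thus assume that $\bar y$ converges. Constants in this proof may depend on $p$ and on the subsequence, but not on $N$. We use repeatedly that $\E|Y-\bar y|\le CN^{-1/2}$.

Let $L$ be the largest level with $\lim\bar y(L)>0$. If $L=0$, then $\gamma_\infty\le p\lambda$ by \eqref{eqbounds}. So in all cases $g(L)>0$, and if $L<K$ then \eqref{growth} gives $Nr_{L+1}\to\infty$. Put $G_0(y)=\sum_{n\le L}g(n)y(n)$ and $\xi=G_0(\bar y)$. Then
\begin{equation}\label{G0}
\xi\ge c\,g(L),\qquad |G_0(y)/\xi-1|\le C|y-\bar y| .
\end{equation}
If $L=K$, both claims follow from \eqref{G0}. Assume $L<K$ and normalize $g(L+1)=1$. Then $N\xi\to\infty$.

\emph{Step 1: reduction to one level.} For $k>L$, put $U_k=u_{L+1,k}(y)$, and let
\[
U=\sum_{k>L}U_k,\qquad \omega(y)=\sum_{n\ge L+2}q_y(n),\qquad \varepsilon=\bar U+N^{-1/2}.
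\]
By the choice of $L$, $\varepsilon\to0$. The equation $\E F(Y)=0$ gives $\lambda_1\E q_Y(n)\le\gamma\,\E Y(n-1)$, and $F(\bar y)=0$ gives the same bound at $\bar y$. Hence
\begin{equation}\label{omega}
\E\,\omega(Y)+\bar\omega\le C\varepsilon .
\end{equation}
Since $(1-\omega)G=G_0+y(L+1)$, we also have
\begin{equation}\label{sandwich}
(1-\omega)G\le G_0+U\le G .
\end{equation}
It follows that
\begin{equation}\label{qapprox}
\Big|q_y(L+1,k)-\frac{U_k}{\xi+U}\Big|\le2\omega(y)+C|y-\bar y| .
\end{equation}
Indeed, both terms on the left vanish if $U=0$. Otherwise, start from $y(L+1,k)/G$. Replacing the numerator by $U_k$ costs at most $\omega$. Replacing the denominator by $G_0+U$ costs at most $\omega$, by \eqref{sandwich}. Replacing $G_0$ by $\xi$ then costs at most $|G_0/\xi-1|$.

\emph{Step 2: a stationary identity.} From now on $U_k$ and $U$ are evaluated at $Y$. Put
\[
\zeta=\xi+\bar U,\qquad T_k=(U_k-\bar U_k)/\zeta,\qquad \Delta_k=(q_Y-\bar q)(L+1,k),
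\]
and let $T=\sum_{k>L}T_k$ and $\Delta=\sum_{k>L}\Delta_k$. Note that $\xi+U=\zeta(1+T)$, so $T>-1$.

The drift of $U_k$ is $-\lambda_1\Delta_k+O(|Y-\bar y|)$, and $U_k$ makes jumps of size $1/N$ at rate at most $CN$. The function $\Phi(t)=\sqrt{1+t^2}$ has $|\Phi'|\le1$ and $|\Phi''|\le1$. In steady state, $\Phi(T_k)$ and $\Phi(T)$ have mean drift zero. Taylor's formula therefore gives
\begin{equation}\label{energy}
\big|\E[\Phi'(T_k)\Delta_k]\big|+\big|\E[\Phi'(T)\Delta]\big|\le C\Big(\frac1{\sqrt N}+\frac1{N\zeta}\Big).
\end{equation}

\emph{Step 3: the total weight.} We claim that, for every $\rho$,
\begin{equation}\label{Tsmall}
\E\Big[\Big|\frac1{1+T}-1\Big|\,;\ |Z^N|\le\rho\Big]\to0 .
\end{equation}
If $\sqrt N\zeta\to\infty$, then $T\to0$ uniformly on this event. Passing to a subsequence, we may otherwise assume that $\sqrt N\zeta$ is bounded, so that $\zeta\varepsilon\le C/N$. By \eqref{omega} and \eqref{qapprox}, $\Delta$ is within $C\varepsilon$ in $L^1$ of
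\[
\frac U{\xi+U}-\frac{\bar U}\zeta=\frac\xi\zeta\cdot\frac T{1+T}.
\]
So \eqref{energy} yields
\[
\E\Big[\frac{\Phi'(T)\,T}{1+T}\Big]\le\frac{C\zeta}{\xi}\Big(\varepsilon+\frac1{N\zeta}\Big)\le\frac C{N\xi}\to0 .
\]
For each $s\in(0,1/2)$,
\[
\frac{|T|}{1+T}\le2s+\frac1{\Phi'(s)}\cdot\frac{\Phi'(T)\,T}{1+T}.
\]
Letting $N\to\infty$ and then $s\to0$ proves \eqref{Tsmall}.

Since $Z^N$ is tight, $T\to0$ in probability. By \eqref{G0}, \eqref{omega} and \eqref{sandwich}, $\bar G/\zeta\to1$, and $G(Y)/\zeta\to1$ in probability. On $\{|Z^N|\le\rho\}$, for large $N$, the same bounds give $\bar G/G(Y)\le C/(1+T)$. By \eqref{Tsmall}, this bound is uniformly integrable on that event. The second assertion of the lemma follows.

\emph{Step 4: the choice probabilities.} For $n\le L$,
\[
q_Y(n,k)=\frac{g(n)}{\bar G}\cdot\frac{\bar G}{G(Y)}\,Y(n,k),
\]
and $g(n)/\bar G\le C$. Hence $(q_Y-\bar q)(n,k)\to0$ in probability. For $n\ge L+2$, the same conclusion follows from \eqref{omega}. For $n=L+1$, note that
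\[
\frac{U_k}{\xi+U}-\frac{\bar U_k}\zeta=T_k-T\,\frac{U_k}{\xi+U}.
\]
By \eqref{qapprox}, $\Delta_k-T_k\to0$ in probability. The function $\Phi'$ is bounded and Lipschitz, $|\Delta_k|\le1$, and $N\zeta\to\infty$. So \eqref{energy} gives $\E[\Phi'(\Delta_k)\Delta_k]\to0$. Since $\Phi'(\Delta_k)\Delta_k\ge\Delta_k^2/\sqrt2$, we conclude that $\Delta_k\to0$ in probability.
\end{proof}

\end{document}
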